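\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\inprod{\langle}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\mathbf{e}}

\title{Energy optimization for a prescribed radial distribution and new phase transitions in Bj\"orck's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

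\begin{document}

\begin{abstract}
Bj\"orck proved that for $\delta>2$, the distance energy $\E\norm{X-X'}^\delta$ of a distribution on the sphere is maximized by a pair of antipodal points. We solve the same problem for random vectors in $\R^n$ whose norm has any prescribed distribution on $(0,\infty)$ with finite $\delta$-th moment. For $\delta>2$, the maximizer is unique up to rotation and still lives on a line. Unless the norm is constant, however, it is not symmetric: short vectors point one way and long vectors the other. If the mean is also required to vanish and the norm takes at least three values, then central symmetry is lost at $\delta=2$, regained at $\delta=4$, and lost for good at $\delta=6$. Both results come from a theorem about vectors whose first $m$ odd eccentricity tensors vanish, valid for $\delta>\max(2,2m)$. We also prove an analogue of the first result for geodesic distance.
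\end{abstract}

\maketitle

\section{Introduction}

Fix $\delta>0$ and a positive random variable $R$ with $\E R^\delta<\infty$. Over all random vectors $X$ in $\R^n$, $n\geq2$, whose norm is distributed like $R$, we wish to maximize the distance energy
\begin{equation}\label{energy}
\En_\delta(X):=\E\norm{X-X'}^\delta,
\end{equation}
where $X'$ is an independent copy of $X$.

This question joins the two ends of a paper by Tan \cite{Tan}. That paper begins by fixing an arbitrary radial distribution, and uses eccentricity tensors to show that the rotationally invariant vector $X_{rot}$ minimizes every moment of $\inprod{X,X'}$. It ends on the unit sphere, with a new proof of Bj\"orck's theorem \cite{Bjorck}: when $R=1$, the maximizer of \eqref{energy} is uniform for $\delta<2$, and is a balanced pair of antipodal points for $\delta>2$. One would like to know what becomes of this phase transition when the radial distribution is again arbitrary.

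For $\delta<2$, the maximizer is $X_{rot}$. This follows from classical facts about negative definite functions \cite{Schoenberg,SR}. For $\delta>2$, the obvious guess is the symmetric distribution on a line. Examples in \cite{BLRS,LST} show that this guess can fail, but to our knowledge the maximizers have not been identified. We will show that the guess fails for \emph{every} non-constant $R$, and that the true maximizer is just as simple. It lives on a line, and there is a radius such that all shorter vectors point in one direction and all longer vectors point in the other. We call this radius a \emph{cut}.

Next, we require $X$ to have mean zero. On the sphere this changes nothing, since Bj\"orck's maximizers are already centered. For non-constant $R$, the maximizer is unique up to rotation when $\delta\notin\{2,4,6\}$, and is as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
$0<\delta<2$ & $2<\delta<4$ & $4<\delta<6$ & $\delta>6$\\ \hline
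rotationally invariant & on a line, one cut & on a line, symmetric & on a line, two cuts
\end{tabular}
\end{center}
There are thus two further phase transitions that cannot be seen on the sphere. The mean is the first eccentricity tensor, and we treat in the same way vectors whose first $m$ odd eccentricity tensors vanish, provided that $\delta>\max(2,2m)$. The last transition is then at $4m+2$.

The difficulty is that for $\delta>2$ the energy is in general not concave in the distribution, so first order conditions do not identify its maximum. We get around this by showing that the relevant kernel has negative $2\times2$ minors. One step of Gaussian elimination then splits it into a square and a remainder of known sign, and both pieces can be optimized at once.

The paper is organized as follows. Section 2 develops this pivot trick and the kernels to which it applies. Section 3 states and proves the Euclidean results. Section 4 treats geodesic distance on the sphere with a prescribed distribution of latitudes, for $\delta<1$ and $\delta>2$. Section 5 lists the cases that remain open.

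\section{Reverse regular kernels and the pivot trick}

Throughout, a prime on a random object denotes an independent copy, so that $(\xi',V')$ is an independent copy of the pair $(\xi,V)$. We say that a random variable \emph{takes at least $k$ values} if its distribution is not concentrated on fewer than $k$ points. The following notion is the strict form of what Karlin \cite{Karlin} calls $RR_2$.

\begin{definition}
Let $I$ be an open interval. A positive continuous function $L$ on $I\times I$ is \emph{reverse regular} if
\[
L(x_1,y_1)L(x_2,y_2)<L(x_1,y_2)L(x_2,y_1)\qquad\text{whenever } x_1<x_2 \text{ and } y_1<y_2.
\]
Equivalently, $L(x,y_2)/L(x,y_1)$ is strictly decreasing in $x$ whenever $y_1<y_2$.
\end{definition}

\begin{lemma}[Pivot trick]\label{lem:pivot}
Let $L$ be symmetric and reverse regular, let $q\in I$, and set
\[
S(x,y):=L(x,y)-\frac{L(x,q)L(q,y)}{L(q,q)}.
\]
Let $\xi$ be a random variable in $I$ and $V$ a random vector such that $L(\xi,\xi')\norm{V}\norm{V'}$ and $L(\xi,q)\norm{V}$ are integrable. Then
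\begin{equation}\label{pivot}
\E\, L(\xi,\xi')\inprod{V,V'}\geq-\E\,\abs{S(\xi,\xi')}\norm{V}\norm{V'}.
\end{equation}
Equality holds if and only if $\E\,L(\xi,q)V=0$ and there is a unit vector $\e$ such that $V=\sgn(\xi-q)\norm{V}\e$ almost surely on the event $\xi\neq q$.
\end{lemma}

\begin{proof}
By reverse regularity, $S(x,y)$ has the same sign as $-(x-q)(y-q)$. Writing $\tilde V=\sgn(\xi-q)V$, we therefore have
\[
\E\, L(\xi,\xi')\inprod{V,V'}=\frac{\norm{\E\,L(\xi,q)V}^2}{L(q,q)}-\E\,\abs{S(\xi,\xi')}\inprod{\tilde V,\tilde V'}.
\]
Discard the first term and apply Cauchy--Schwarz to the second. Nothing is lost exactly when the first term vanishes, and $\tilde V$ and $\tilde V'$ almost surely have the same direction whenever both are nonzero. By independence, that direction must be deterministic.
\end{proof}

The right hand side of \eqref{pivot} does not depend on the direction of $V$. To attain it, we must choose the pivot $q$ so that the two equality conditions are compatible. We use a variant of the Hobby--Rice theorem \cite{HR} in which the functions to be annihilated depend on the location of the sign changes. The Borsuk--Ulam argument is that of Pinkus \cite{Pinkus}.

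\begin{lemma}[Balancing]\label{lem:balance}
Let $\xi$ be a random variable in an open interval $I$ that takes at least $k\geq1$ values, and let $\bar I$ be the closure of $I$ in $[-\infty,\infty]$. Let $f_z\colon I\to\R^k$, $z\in\bar I^k$, be measurable functions with the following properties.
\begin{enumerate}
\item[i)] For each $x$, the map $z\mapsto f_z(x)$ is continuous, and the variables $\norm{f_z(\xi)}$ have a common integrable bound.
\item[ii)] For any $z$, any $0\leq j<k$, and any $p_1,\dots,p_j\in I$, some linear combination of the coordinates of $f_z(x)$ has the same sign as $\prod_{i=1}^j(x-p_i)$ at every $x\in I$.
\end{enumerate}
Then there exist $z\in I^k$ and a random sign $\varepsilon$, jointly distributed with $\xi$, such that
\[
\varepsilon\prod_{i=1}^k(\xi-z_i)\geq0\ \text{ almost surely}\qquad\text{and}\qquad\E\,\varepsilon f_z(\xi)=0.
\]
\end{lemma}

\begin{proof}
We may assume that $\xi=h(\tau)$, where $\tau$ is an atomless random variable in $[0,1]$ and $h\colon[0,1]\to\bar I$ is continuous and non-decreasing. To see this, identify $\bar I$ with $[0,1]$, write $\xi=g(\eta)$ with $\eta$ uniform and $g$ non-decreasing, and put $\tau=(\eta+g(\eta))/2$. Then $\xi$ is a non-decreasing $2$-Lipschitz function of $\tau$, and this function extends to $[0,1]$.

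For a unit vector $u=(u_0,\dots,u_k)$, let $t_i=u_0^2+\dots+u_{i-1}^2$ for $0\leq i\leq k+1$. Put $z(u)=(h(t_1),\dots,h(t_k))$, and let $\varepsilon_u=\sgn u_i$ on the event $t_i<\tau<t_{i+1}$. The map $u\mapsto\E\,\varepsilon_uf_{z(u)}(\xi)$ from $S^k$ to $\R^k$ is odd, and is continuous by dominated convergence. By the Borsuk--Ulam theorem, it vanishes at some $u$.

Discard the intervals $(t_i,t_{i+1})$ that have probability zero, and let $j\leq k$ be the number of sign changes of $\varepsilon_u$ along the remaining ones. Each change occurs at a point $t_i$ with $0<\P(\tau<t_i)<1$, so that $h(t_i)\in I$. Call these values $p_1,\dots,p_j$. Replacing $u$ by $-u$ if necessary, we have $\varepsilon_u\prod_{i=1}^j(\xi-p_i)\geq0$. If $j<k$, the linear combination $\phi$ given by ii) satisfies $\E\abs{\phi(\xi)}=\E\,\varepsilon_u\phi(\xi)=0$. Then $\xi$ is concentrated on at most $j$ points, a contradiction. Hence $j=k$ and $z(u)=(p_1,\dots,p_k)$.
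\end{proof}

We now turn to the kernels that we will need.

\begin{notation}
For an integer $d\geq3$, a real number $a>1-d$, and $x,y>0$, let
\[
W_{d,a}(x,y):=\int_{-1}^1\big(x+y+2t\sqrt{xy}\big)^{a/2}(1-t^2)^{(d-3)/2}\,dt.
\]
\end{notation}

Up to a positive constant, $W_{d,a}(r^2,s^2)$ equals $\E\norm{r\theta+s\theta'}^a$, where $\theta$ is uniform on $S^{d-1}$. In the next two proofs we write $w=r^2+s^2+2rst$. Since $w\geq2rs(1+t)$, dominated convergence shows that $W_{d,a}$ is finite and continuous on $(0,\infty)^2$.

\begin{lemma}[Spherical means are reverse regular]\label{lem:RR}
If $a>0$, then $W_{d,a}$ is reverse regular on $(0,\infty)^2$.
\end{lemma}

\begin{proof}
Let $F(r,s)=W_{d,a}(r^2,s^2)$. By homogeneity, $F(r,s)=r^af(u)$ with $u=\log(s/r)$. It suffices to show that $\log f$ is strictly convex, since then $F(r,s_2)/F(r,s_1)$ is strictly decreasing in $r$ for $s_1<s_2$.

The bound $\abs{\partial_sw^{a/2}}\leq aw^{(a-1)/2}$ lets us differentiate under the integral, even at $r=s$. So $v:=f'/f$ is continuous on $\R$. The symmetry of $F$ gives $f(u)=e^{au}f(-u)$, and hence $v(u)=a-v(-u)$. It is therefore enough to prove that $v'>0$ on $(-\infty,0)$.

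For $r\neq s$, the function $F$ is smooth and satisfies Darboux's equation
\[
F_{rr}+\frac{d-1}{r}F_r=F_{ss}+\frac{d-1}{s}F_s,
\]
because each side is the same multiple of the mean of the Laplacian of $\norm{\cdot}^a$ at $r\theta+s\theta'$. With $\lambda(v):=v(v+d-2)$, the left side is $r^{-2}F\cdot(v'+\lambda(a-v))$ and the right side is $s^{-2}F\cdot(v'+\lambda(v))$. Thus
\begin{equation}\label{riccati}
(1-e^{2u})\,v'=e^{2u}\lambda(a-v)-\lambda(v),\qquad u<0.
\end{equation}

The function $F(1,s)$ extends to a positive, even, analytic function of $s\in(-1,1)$. As $u\to-\infty$, we thus have $v=ce^{2u}+O(e^{4u})$ and $v'=2ce^{2u}+O(e^{4u})$, and \eqref{riccati} gives $c=\lambda(a)/d>0$. So $v$ and $v'$ are positive near $-\infty$. Suppose that $v'$ has a first zero $u_0<0$. Then $v(u_0)>0$ and $v''(u_0)\leq0$. On the other hand, differentiating \eqref{riccati} at $u_0$ and then using \eqref{riccati} itself gives
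\[
(1-e^{2u_0})\,v''(u_0)=2e^{2u_0}\lambda(a-v(u_0))=2\lambda(v(u_0))>0.
\]
This is a contradiction.
\end{proof}

\begin{lemma}[Dimension shift]\label{lem:shift}
If $a>3-d$ and $x\neq y$, then
\[
\partial_x\partial_yW_{d,a}(x,y)=\frac{a(a-2)(a+d-2)}{4(d-1)}\,W_{d+2,a-4}(x,y).
\]
\end{lemma}

\begin{proof}
Put $x=r^2$ and $y=s^2$. Since $(r+st)(s+rt)=tw+rs(1-t^2)$, we have
\[
\partial_r\partial_sw^{a/2}=a(a-1)\,t\,w^{a/2-1}+a(a-2)\,rs\,(1-t^2)\,w^{a/2-2}.
\]
Integrating by parts,
\[
\int_{-1}^1t\,w^{a/2-1}(1-t^2)^{(d-3)/2}\,dt=\frac{(a-2)rs}{d-1}\,W_{d+2,a-4}(x,y).
\]
Combine these two formulas, and use $\partial_x\partial_y=(4rs)^{-1}\partial_r\partial_s$.
\end{proof}

Moment constraints will be handled with divided differences, for which we refer to \cite{deBoor}. Let $P=(p_1,\dots,p_m)$ be a list of positive numbers, with repetitions allowed, and let $\omega_P(x)=\prod_i(x-p_i)$. For $f\in C^m(0,\infty)$, Newton's formula reads
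\begin{equation}\label{newton}
f=\omega_P\cdot\Delta_Pf+\pi_Pf,\qquad\Delta_Pf(x):=f[p_1,\dots,p_m,x].
\end{equation}
Here $\pi_Pf$ is a polynomial of degree less than $m$, whose coefficients are fixed linear combinations of the numbers $f^{(k)}(p_i)$ with $k<m$. For $m=0$, we have $\omega_P=1$, $\Delta_Pf=f$ and $\pi_Pf=0$.

The operator $\Delta_P$ is the composition of the difference quotients $\Delta_{p_i}f(x)=(f(x)-f(p_i))/(x-p_i)$. If we set
\[
T_{p,k}f(x):=\int_0^1t^kf(p+t(x-p))\,dt,
\]
then $(\Delta_pf)^{(k)}=T_{p,k}f^{(k+1)}$, and so by induction
\begin{equation}\label{factor}
\Delta_Pf=T_{p_1,0}\,T_{p_2,1}\cdots T_{p_m,m-1}\,f^{(m)}.
\end{equation}

\begin{lemma}[Averaging]\label{lem:average}
Applying $T_{p,k}$ in either variable preserves reverse regularity on $(0,\infty)^2$.
\end{lemma}

\begin{proof}
We must show that if $f$ and $g$ are positive and continuous and $f/g$ is strictly decreasing, then so is $T_{p,k}f/T_{p,k}g$. For $x\neq p$, this ratio is the mean of $f/g$ over the interval between $p$ and $x$, with respect to the weight $\abs{y-p}^kg(y)\,dy$. When $x<p$, increasing $x$ removes the largest values from the mean. When $x>p$, it adds values smaller than all those present. The ratio is also continuous at $p$, so the claim follows.
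\end{proof}

\section{Applications to Euclidean distance energies}

Let us first recall the result that we are extending.

\begin{theorem}[Bj\"orck, 1956 \cite{Bjorck}]
Among distributions on $S^{n-1}$, the maximizers of $\En_\delta$ are the uniform distribution if $0<\delta<2$, the distributions with mean zero if $\delta=2$, and the uniform distributions on pairs of antipodal points if $\delta>2$.
\end{theorem}

In this section, $n\geq2$, and we fix a distribution on $(0,\infty)$ with finite $\delta$-th moment. All random vectors $X$ have this radial distribution, and we write $X=RU$ with $R=\norm{X}$. Excluding an atom at the origin is harmless, since pairs involving the origin contribute a fixed amount to \eqref{energy}. Uniqueness always refers to the distribution of $X$.

\begin{definition}
We say that $X$ is \emph{collinear} if $X=\varepsilon R\e$ for a fixed unit vector $\e$ and a random sign $\varepsilon$, which may depend on $R$. It has \emph{$k$ cuts}, at $0<r_1\leq\dots\leq r_k$, if it has such a representation with
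\[
\varepsilon\prod_{i=1}^k(R-r_i)\geq0\quad\text{almost surely}.
\]
If instead $\varepsilon$ is uniform and independent of $R$, we write $X=X_{sym}$.
\end{definition}

In other words, the direction of a vector with cuts flips each time its length crosses one of them. An atom of $R$ located at a cut may be divided between the two directions.

\begin{theorem}[Prescribed radial distribution]\label{thm:free}
The maximizers of $\En_\delta$ are as follows.
\begin{enumerate}
\item[a)] $0<\delta<2$: only $X_{rot}$.
\item[b)] $\delta=2$: all $X$ with $\E X=0$.
\item[c)] $\delta>2$: the vectors $X=\varepsilon R\e$ with one cut, at a radius $r$ such that
\begin{equation}\label{balance0}
\E\norm{X-r\e}^\delta=\E\norm{X+r\e}^\delta.
\end{equation}
Such a vector exists and is unique up to rotation.
\end{enumerate}
\end{theorem}

\begin{theorem}[Prescribed radial distribution and mean zero]\label{thm:centered}
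Suppose that $R$ is not constant. The maximizers of $\En_\delta$ subject to $\E X=0$ are as follows.
\begin{enumerate}
\item[a)] $0<\delta<2$: only $X_{rot}$.
\item[b)] $2<\delta<4$: up to rotation, only the centered vector with one cut.
\item[c)] $4<\delta<6$: up to rotation, only $X_{sym}$.
\item[d)] $\delta>6$: up to rotation, a single vector, which has two cuts.
\end{enumerate}
At $\delta=2$ every centered vector is a maximizer. At $\delta=4$ the maximizers are the centered collinear vectors, and at $\delta=6$ they are the centered collinear vectors with $\E X^{\otimes3}=0$.
\end{theorem}

A vector with $k$ cuts is not centrally symmetric if $R$ takes at least $k+1$ values. The maximizer in Theorem \ref{thm:free}c) is therefore symmetric only in Bj\"orck's case. Likewise, all three transitions in Theorem \ref{thm:centered} occur as soon as $R$ takes at least three values.

We shall deduce both theorems from a more general one. The $k$-th eccentricity tensor of \cite{Tan} is $E^k_X=\E X^{\otimes k}-\E X_{rot}^{\otimes k}$, which for odd $k$ is just $\E X^{\otimes k}$. Let $\cC_m$ be the class of $X$ with $E^1_X=E^3_X=\dots=E^{2m-1}_X=0$, so that $\cC_0$ imposes no constraint. Contracting pairs of indices shows that each $X\in\cC_m$ satisfies
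\begin{equation}\label{constraints}
\E R^{2j}X=0,\qquad0\leq j<m.
\end{equation}
Conversely, a collinear $X$ satisfying \eqref{constraints} belongs to $\cC_m$.

\begin{notation}
For $r,s,x,y>0$, let
\[
A(r,s):=\frac{(r+s)^\delta+\abs{r-s}^\delta}{2},\qquad B(r,s):=\frac{(r+s)^\delta-\abs{r-s}^\delta}{2},\qquad C(x,y):=\frac{B(\sqrt x,\sqrt y)}{\sqrt{xy}}.
\]
For $z\in(0,\infty)^{m+1}$, let $G_z(x)$ be the divided difference of $y\mapsto C(x,y)$ at the nodes $z_1,\dots,z_{m+1}$.
\end{notation}

\begin{theorem}[Vanishing eccentricity tensors]\label{thm:general}
Let $m\geq0$ and $\delta>\max(2,2m)$, and suppose that $R$ takes at least $m+1$ values. Then $\En_\delta$ attains its maximum over $\cC_m$, and the maximizers are as follows.
\begin{enumerate}
\item[a)] $\delta>4m+2$: the members of $\cC_m$ with $m+1$ cuts, at radii $r_1,\dots,r_{m+1}$ such that
\begin{equation}\label{balance}
\E\,G_z(R^2)X=0\qquad\text{for } z=(r_1^2,\dots,r_{m+1}^2).
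\end{equation}
\item[b)] $4j-2<\delta<4j$ for an integer $j\leq m$: the members of $\cC_m$ with $m$ cuts.
\item[c)] $4j<\delta<4j+2$ for an integer $j\leq m$: the rotations of $X_{sym}$.
\item[d)] $\delta$ an even integer at most $4m+2$: the collinear members of $\cC_m$ if $\delta\leq4m$, and the collinear members of $\cC_{m+1}$ if $\delta=4m+2$.
\end{enumerate}
In cases a), b) and c), the maximizer is unique up to rotation.
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to a quadratic form.} Since $\delta>2$, the function $t\mapsto(r^2+s^2-2rst)^{\delta/2}$ is strictly convex on $[-1,1]$. It therefore lies below its chord $A(r,s)-tB(r,s)$, and touches it only at $t=\pm1$. Taking $t=\inprod{U,U'}$ gives
\begin{equation}\label{chord}
\En_\delta(X)\leq\E A(R,R')-Q(X),\qquad Q(X):=\E\,B(R,R')\inprod{U,U'},
\end{equation}
with equality if and only if $X$ is collinear. The term $\E A(R,R')$ is fixed. In each case, we will find a collinear vector that minimizes $Q$ over all of $\cC_m$. It then follows that the maximizers of $\En_\delta$ are exactly the collinear minimizers of $Q$.

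\emph{Step 2: Parts c) and d).} If $k$ and $l$ are odd positive integers with $k+l\leq\min(\delta,4m)$, then one of them is at most $2m-1$. By \eqref{constraints},
\begin{equation}\label{monomials}
\E\,R^k(R')^l\inprod{U,U'}=\inprod{\E R^kU,\E R^lU}=0.
\end{equation}
When $\delta$ is an even integer, $B(r,s)=\sum_{k\text{ odd}}\binom{\delta}{k}r^ks^{\delta-k}$. Thus $Q=0$ on $\cC_m$ if $\delta\leq4m$. If $\delta=4m+2$, only the middle term survives, and $Q(X)=\binom{\delta}{2m+1}\norm{\E R^{2m}X}^2$. Since $Q(X_{sym})=0$, this proves d).

For c), let $\cos_{4j}$ be the Taylor polynomial of the cosine of degree $4j$, and recall that $\cos_{4j}\geq\cos$. By scaling, there is a constant $c>0$ such that
\[
\abs{x}^\delta=c\int_0^\infty\big(\cos_{4j}(xt)-\cos(xt)\big)\frac{dt}{t^{1+\delta}}.
\]
We apply this with $x=R\pm R'$. Fubini's theorem applies because the integrand is non-negative and $\E R^\delta<\infty$. The polynomial terms drop out by \eqref{monomials}, and we are left with
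\[
Q(X)=c\int_0^\infty\norm{\E\sin(Rt)U}^2\frac{dt}{t^{1+\delta}}\geq0.
\]
For $X=\varepsilon R\e$, this vanishes if and only if $\varepsilon R$ has a real characteristic function, that is, if and only if it is symmetric. This proves c).

\emph{Step 3: Absorbing the constraints into the kernel.} Direct integration gives $C=\frac\delta2W_{3,\delta-2}$. Applying Lemma \ref{lem:shift} $m$ times, we get
\begin{equation}\label{derivative}
\partial_x^m\partial_y^mC=\gamma\,W,\qquad W:=W_{2m+3,\,\delta-4m-2},\qquad\sgn\gamma=\sgn\prod_{i=1}^{2m}(\delta-2i).
\end{equation}
Here we have used that the remaining factors, $\delta-1,\delta-3,\dots,\delta-2m+1$, are positive. Because $\delta>2m$, the function $C$ is of class $C^{2m}$ and $W$ is continuous, so \eqref{derivative} also holds on the diagonal.

Given a list $P$ of $m$ positive numbers, let $L_P$ be the symmetric kernel obtained by applying $\Delta_P$ to $C$ in both variables. By \eqref{factor} and \eqref{derivative}, it is obtained from $\gamma W$ by applying operators $T_{p,k}$. In case b), we have $\gamma<0$, so $L_P$ is strictly negative. In case a), we have $\gamma>0$, and $L_P$ is reverse regular by Lemmas \ref{lem:RR} and \ref{lem:average}.

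Applying \eqref{newton} in both variables shows that $C(x,y)-\omega_P(x)\omega_P(y)L_P(x,y)$ is a finite linear combination of terms $x^lg(y)$ and $g(x)y^l$ with $l<m$. Each $g$ is either a monomial of degree less than $m$, or one of the functions $\partial_x^kC(p_i,\cdot)$ with $k<m$. In both cases $s\,g(s^2)=O(1+s^\delta)$. These terms are thus integrable against $RR'$, and by \eqref{constraints} they contribute nothing to $Q(X)=\E\,C(R^2,(R')^2)\inprod{X,X'}$. For every $X\in\cC_m$ and every $P$, we conclude that
\begin{equation}\label{reduced}
Q(X)=\E\,L_P(\xi,\xi')\inprod{V,V'},\qquad\xi:=R^2,\quad V:=\omega_P(\xi)X,
\end{equation}
and that $L_P(\xi,\xi')\norm V\norm{V'}$ is integrable. Note that the joint distribution of $\xi$ and $\norm V$ is the same for all $X$.

\emph{Step 4: Optimality and existence in case b).} Suppose that $X^*\in\cC_m$ has $m$ cuts, and let $P$ list their squares. Since $L_P<0$, formula \eqref{reduced} gives
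\begin{equation}\label{negative}
Q(X)\geq\E\,L_P(\xi,\xi')\norm V\norm{V'}\qquad\text{for all }X\in\cC_m,
\end{equation}
with equality if and only if $V=\norm V\e$ for some fixed unit vector $\e$. This condition holds for $X^*$, which therefore minimizes $Q$. To see that such an $X^*$ exists, apply Lemma \ref{lem:balance} with $I=(0,\infty)$, $k=m$ and $f_z(x)=\sqrt x\,(1,x,\dots,x^{m-1})$.

\emph{Step 5: Existence in case a).} We need to normalize $G_z$ so that it has a limit when some nodes tend to $0$ or $\infty$. Let $a=\delta-4m-2>0$. Then $W$ extends continuously to $[0,\infty)^2$, is homogeneous of degree $a/2$, and is positive away from the origin. Hence it lies between two positive multiples of $(x+y)^{a/2}$. Let $(D_1,\dots,D_{m+1})$ be uniform on the standard simplex, and for $z\in[0,\infty)^{m+1}$ set
\[
H_z(x):=\frac{\E\,W(x,\zeta)}{\E\,W(1,\zeta)},\qquad\zeta:=\sum_iD_iz_i.
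\]
If some $z_i=\infty$, set $H_z:=1$. Then $0<H_z(x)\leq c(1+x)^{a/2}$ for all $x>0$, with $c$ independent of $z$.

We claim that $H_z(x)$ is continuous in $z\in[0,\infty]^{m+1}$. This is clear at finite $z$. If $M=\max_iz_i$ tends to infinity, write
\[
H_z(x)=\frac{\E\,W(x/M,\zeta/M)}{\E\,W(1/M,\zeta/M)}.
\]
The denominator is at least a constant multiple of $\E D_1^{a/2}$. Its difference from the numerator tends to zero, since $W$ is uniformly continuous on $[0,1]^2$. So $H_z(x)\to1$, as claimed.

Let $\tilde G_z$ be the $m$-fold integral of $H_z$ starting from $0$, and put
\[
f_z(x):=\sqrt x\,\big(1,x,\dots,x^{m-1},\tilde G_z(x)\big).
\]
For $m=0$, this means $f_z(x)=\sqrt x\,H_z(x)$. Condition i) of Lemma \ref{lem:balance} holds, because $r\,\tilde G_z(r^2)=O(1+r^{\delta-2m-1})$ uniformly in $z$. Condition ii) is clear for fewer than $m$ points. For a list $P$ of $m$ points, we use $\tilde G_z-\pi_P\tilde G_z=\omega_P\Delta_P\tilde G_z$, noting that $\Delta_P\tilde G_z>0$ by \eqref{factor}.

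The lemma now gives $z\in(0,\infty)^{m+1}$ and a vector $X^*\in\cC_m$, with cuts at the radii $\sqrt{z_i}$, such that $\E\,\tilde G_z(\xi)X^*=0$. By the Hermite--Genocchi formula $f[z_1,\dots,z_{m+1}]=\E f^{(m)}(\zeta)/m!$ and \eqref{derivative}, the derivative $G_z^{(m)}$ is a positive multiple of $H_z$. So $G_z$ differs from a multiple of $\tilde G_z$ by a polynomial of degree less than $m$, and $X^*$ satisfies \eqref{balance}. The same comparison shows that $R\,G_z(\xi)$ is integrable for every $z\in(0,\infty)^{m+1}$.

\emph{Step 6: Optimality in case a).} Let $X^*\in\cC_m$ be any vector with $m+1$ cuts that satisfies \eqref{balance}, and write $z=(P,q)$. By \eqref{newton}, $G_z(x)$ differs from $\omega_P(x)L_P(x,q)$ by a polynomial of degree less than $m$. In particular, $L_P(\xi,q)\norm V$ is integrable. We may thus apply Lemma \ref{lem:pivot} to \eqref{reduced}, obtaining a lower bound for $Q$ that is the same for all $X\in\cC_m$.

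For $X^*$, equation \eqref{balance} says that $\E\,L_P(\xi,q)V=0$. The location of the cuts says that $V=\sgn(\xi-q)\norm V\e$ when $\xi\neq q$. These are the two equality conditions of the lemma, so $X^*$ minimizes $Q$.

\emph{Step 7: Uniqueness in cases a) and b).} Fix $X^*=\varepsilon^*R\e$ as above, and let $X$ be another maximizer. By Step 1, $X$ is collinear and gives equality in \eqref{pivot} or \eqref{negative}, respectively. After a rotation, we thus have $X=\varepsilon R\e$ with the same cuts as $X^*$. The signed measure
\[
\nu(dx):=\E[\varepsilon R;\ \xi\in dx]-\E[\varepsilon^*R;\ \xi\in dx]
\]
is then supported on the squares of the cuts. In case a), the first equality condition shows that $\nu$ annihilates $\omega_P\cdot L_P(\cdot,q)$, so $\nu(\{q\})=0$ unless $q$ occurs in $P$. In both cases, $\nu$ is therefore supported on at most $m$ points. By \eqref{constraints} it annihilates all polynomials of degree less than $m$, so $\nu=0$. Hence $X$ and $X^*$ have the same distribution.
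\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:free} and \ref{thm:centered}]
For $\delta>2$, these are the cases $m=0$ and $m=1$ of Theorem \ref{thm:general}. When $m=0$, condition \eqref{balance} reads $\E\,\varepsilon B(R,r)=0$, which is \eqref{balance0}. For $\delta=2$, we have $\En_2(X)=2\E R^2-2\norm{\E X}^2$.

For $\delta<2$, we use the main theorem of \cite[Section 2]{Tan}: a subexponential random vector $Y$ satisfies $\E\inprod{Y,Y'}^k\geq\E\inprod{Y_{rot},Y_{rot}'}^k$ for all positive integers $k$, with equality for all $k$ only if $Y$ is rotationally invariant. Given $t>0$, let the distribution of $Y$ be that of $X$ reweighted by $\exp(-t\norm x^2)$. Then $Y$ is subexponential, and
\[
\E\exp(-t\norm{X-X'}^2)=\big(\E\exp(-tR^2)\big)^2\sum_{k=0}^\infty\frac{(2t)^k}{k!}\,\E\inprod{Y,Y'}^k.
\]
Reweighting commutes with rotational symmetrization, so the left side is uniquely minimized by $X_{rot}$. It remains to use the identity $\norm x^\delta=c\int_0^\infty(1-\exp(-t\norm x^2))\,t^{-1-\delta/2}\,dt$, where $c>0$.
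\end{proof}

\begin{example}
Let $R$ be uniform on $(0,1)$. For $\delta=4$, equation \eqref{balance0} becomes $6r^4-2r^2-1=0$, so $r\approx0.780$. The maximizer is uniform on the subset $[-r,0]\cup[r,1]$ of a line. Its energy is about $1.123$, while that of $X_{sym}$ is $16/15\approx1.067$.

Now require mean zero. For all $2<\delta<4$, the cut is at $1/\sqrt2$. For $\delta=8$, the conditions are $\E\,\varepsilon R=0$ and $\E\,\varepsilon R^5+(r_1^2+r_2^2)\,\E\,\varepsilon R^3=0$. They give $r_1^2=(\sqrt{19}-1)/12$ and $r_2^2=(\sqrt{19}+5)/12$.
\end{example}

\begin{remark}
Formula \eqref{derivative} explains where the transitions come from. Without constraints, the problem is governed by a spherical mean of $\norm\cdot^{\delta-2}$ in $\R^3$. Centering replaces this by $(\delta-2)(\delta-4)$ times a spherical mean of $\norm\cdot^{\delta-6}$ in $\R^5$. The coefficient changes sign at $4$, and the exponent changes sign at $6$. Once the exponent is positive, Lemma \ref{lem:RR} applies, and no further transition can occur.
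\end{remark}

\begin{remark}
Buja, Logan, Reeds and Shepp \cite{BLRS} proved that $\E\norm{X-X'}^\delta\leq\E\norm{X+X'}^\delta$ for $0<\delta\leq2$. Counterexamples for $\delta>2$ appear there and in \cite{LST}. For collinear $X$, the left side minus the right side equals $-2Q(X)$. Theorem \ref{thm:free} thus shows that every non-constant radial distribution carries a one-dimensional counterexample, and identifies the worst one.

The argument in Step 2 is classical. The integral formula goes back at least to von Bahr \cite{vonBahr}, and the resulting conditional definiteness is studied in \cite{Mattner}. The new content of Theorem \ref{thm:general} lies in parts a) and b).
\end{remark}

\section{Applications to geodesic distance energies}

The second family of energies considered in \cite{Tan} is $\mathcal G_\delta(X):=\E\dist(X,X')^\delta$, where $\dist$ is geodesic distance on the sphere. Bilyk, Dai and Matzke \cite{BDM} proved that it is maximized only by the uniform distribution for $0<\delta<1$, and only by balanced antipodal pairs for $\delta>1$.

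To give this problem a radial distribution, fix a pole $o\in S^n$, $n\geq2$, and prescribe the distribution of $R=\dist(o,X)$ on $(0,\pi)$. Then $X=(\cos R)\,o+(\sin R)\,U$ for a unit vector $U\perp o$. We now let $X_{rot}$ be the vector for which $U$ is uniform and independent of $R$. The problem of \cite{BDM} is the case $R=\pi/2$.

\begin{theorem}[Prescribed latitudes]\label{thm:geodesic}
For every distribution of $R$ on $(0,\pi)$, the following hold.
\begin{enumerate}
\item[a)] If $0<\delta<1$, the unique maximizer of $\mathcal G_\delta$ is $X_{rot}$.
\item[b)] If $\delta>2$, there is a maximizer, and it is unique up to rotations fixing $o$. It lives on a great circle through $o$ and has one cut: $U=\varepsilon\e$ with $\varepsilon(R-q)\geq0$ for some $q\in(0,\pi)$.
\end{enumerate}
For each $1<\delta<2$, on the other hand, there is a constant $R$ for which neither $X_{rot}$ nor any vector on a great circle through $o$ is a maximizer.
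\end{theorem}

\begin{proof}
Part a) uses the method of \cite[Section 4]{Tan}. It is shown there that $\arccos(t)^\delta=(\pi/2)^\delta-\sum_{k\geq1}a_kt^k$ on $[-1,1]$, with positive and summable $a_k$. Hence $\mathcal G_\delta(X)=(\pi/2)^\delta-\sum_ka_k\norm{\E X^{\otimes k}}^2$. Now $\E X_{rot}^{\otimes k}$ is the orthogonal projection of $\E X^{\otimes k}$ onto the tensors fixed by the stabilizer of $o$. So $\mathcal G_\delta(X)\leq\mathcal G_\delta(X_{rot})$, with equality only if $X$ and $X_{rot}$ have the same moments, and hence the same distribution.

For b), consider two points at distances $r$ and $s$ from $o$, whose directions have inner product $t$. Their distance is $\arccos(\cos r\cos s+t\sin r\sin s)$. This equals $\abs{r-s}$ at $t=1$, and $\min(r+s,2\pi-r-s)$ at $t=-1$. The derivative of $\arccos^\delta$ at $\cos\varphi$ is $-\delta\varphi^{\delta-1}/\sin\varphi$, which is strictly decreasing in $\varphi$, so $\arccos^\delta$ is strictly convex. Step 1 of the proof of Theorem \ref{thm:general} therefore applies, with $B$ replaced by
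\[
\tilde B(r,s):=\begin{cases}B(r,s)&\text{if }r+s\leq\pi,\\ B(\pi-r,\pi-s)&\text{if }r+s\geq\pi.\end{cases}
\]

We claim that $\tilde B$ is reverse regular on $(0,\pi)^2$. The kernel $B(r,s)=\frac\delta2rs\,W_{3,\delta-2}(r^2,s^2)$ is reverse regular by Lemma \ref{lem:RR}. For $s_1<s_2$, the ratio $\tilde B(r,s_2)/\tilde B(r,s_1)$ is thus strictly decreasing for $r\leq\pi-s_2$, and also for $r\geq\pi-s_1$. In between, it equals $B(\pi-r,\pi-s_2)/B(r,s_1)$. This is strictly decreasing too, because $B$ is strictly increasing in each variable.

Next, let $f_q(r)=\tilde B(r,q)/\sin q$. These functions are uniformly bounded, since $\tilde B(r,\cdot)$ is uniformly Lipschitz and vanishes at $0$ and $\pi$. They have the positive limits $\delta r^{\delta-1}$ as $q\to0$ and $\delta(\pi-r)^{\delta-1}$ as $q\to\pi$. Lemma \ref{lem:balance} with $k=1$ gives $q\in(0,\pi)$ and a sign $\varepsilon$ such that
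\[
\varepsilon(R-q)\geq0\qquad\text{and}\qquad\E\,\varepsilon\tilde B(R,q)=0.
\]
By Lemma \ref{lem:pivot} with $\xi=R$ and $V=U$, the choice $U=\varepsilon\e$ is a maximizer, and every maximizer has this form and satisfies the same two conditions. The first condition determines $\varepsilon$ when $R\neq q$, and the second determines how an atom at $q$ is divided. This proves b).

Finally, let $1<\delta<2$ and let $R=\alpha\leq\pi/2$ be constant. Two points whose directions make an angle $\varphi$ contribute
\[
\Phi(\varphi)=\big(2\arcsin(\sin\alpha\,\sin(\varphi/2))\big)^\delta
\]
to the energy. On a great circle through $o$, the largest possible energy is $\Phi(\pi)/2$. At $\alpha=\pi/2$ this exceeds $\mathcal G_\delta(X_{rot})$ by \cite{BDM}, so by continuity it does so for some $\alpha<\pi/2$. For this $\alpha$, the function $\Phi$ is smooth near $\pi$ and has a critical point there. Let $U$ be uniform on the four unit vectors of two lines meeting at a small angle $\varphi$. Then
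\[
\mathcal G_\delta(X)=\frac{\Phi(\varphi)+\Phi(\pi-\varphi)+\Phi(\pi)}{4}=\frac{\Phi(\pi)}{2}+\frac{(\varphi\sin\alpha)^\delta}{4}+O(\varphi^2).
\]
Since $\delta<2$, this exceeds $\Phi(\pi)/2$ when $\varphi$ is small.
\end{proof}

\begin{remark}
Both \cite{BDM} and \cite{Tan} discuss why the Euclidean and geodesic maximizers collapse at different exponents. Theorem \ref{thm:geodesic} shows that this difference disappears if we ask for collapse for every radial distribution. The threshold is then $2$ in both geometries.
\end{remark}

\section{Discussion}

Theorems \ref{thm:free} and \ref{thm:centered} cover every $\delta>0$. For $m\geq2$, Theorem \ref{thm:general} leaves out the range $2<\delta\leq2m$, where the kernel $W$ in \eqref{derivative} is infinite on the diagonal. We have also not classified the geodesic maximizers for $1\leq\delta\leq2$. The last part of Theorem \ref{thm:geodesic} shows that new shapes appear inside this range, even on a single parallel. As the parallel moves from the pole to the equator, its rescaled metric passes from the Euclidean to the geodesic one, so describing these shapes would connect the theorems of Bj\"orck and Bilyk--Dai--Matzke within one family.

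\end{document}
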